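# Lipschitz Interpolation by the Eigenvalues of a Symmetric Matrix, and a Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Hiriart-Urruty and Lewis, the Clarke subgradients of every ordered eigenvalue of an affine symmetric pencil lie in any convex body $K$ containing the joint numerical range of its linear coefficients. We study the converse, letting the size of the pencil and the index of the eigenvalue vary. If $K$ is an ellipsoid in $\mathbf R^k$, any $N$ data consistent with this bound are interpolated by a middle eigenvalue of such a pencil, of size $2^kN$. For every other convex body, some data need size exponential in $N$, or cannot be interpolated at all. For a norm, linear size becomes possible exactly when the bound on the pencil is relaxed by the Banach-Mazur distance to Euclidean space. We also prove an eigenvalue inequality valid for all sizes and indices. When $k\ge2$ it shows that approximation fails too, both for an open dense set of bodies and for monotone functions with semidefinite coefficients.

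**Keywords:** eigenvalue optimization, Clarke subdifferential, Lipschitz extension, joint numerical range, Banach-Mazur distance, eigenvalue inequalities

## 1. Introduction

The basic objective function of eigenvalue optimization is
$$x\in\mathbf R^k\mapsto\lambda_m(A_0+x_1A_1+\cdots+x_kA_k),$$
where the matrices $A_i$ are real symmetric and $\lambda_m$ is the $m$th largest eigenvalue. Hiriart-Urruty and Lewis [6] computed the Clarke and Michel-Penot subdifferentials of $\lambda_m$. Their formula confines the subgradients of this function, whatever the index $m$, to any convex body $K$ containing the joint numerical range of $A_1,\dots,A_k$. The usual Lipschitz and monotonicity properties of eigenvalues are special cases.

The largest eigenvalue obeys one further restriction, convexity. Interior eigenvalues look much less constrained: [6] shows that they have neither affine minorants nor affine majorants. Is the subdifferential bound the only restriction on them? We show that the answer depends on the shape of $K$. Throughout, the size of the matrices and the index $m$ may be chosen freely.

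If $K$ is an ellipsoid, there is no other restriction. Any $N$ values consistent with the bound can be interpolated with matrices of size $2^kN$ (Theorem 3.2). Every function with subgradients in $K$ is therefore a limit of eigenvalues obeying the same bound.

Our main result, Theorem 4.5, shows that ellipsoids are the only bodies for which interpolation in subexponential size is always possible. It also locates the exact threshold when $K$ is symmetric and the numerical range is allowed to fill the dilate $cK$. The size needed is at most linear in $N$ if $c$ is at least the Banach-Mazur distance from $K$ to the ball, and at least exponential otherwise.

For many bodies no size is enough. Section 5 proves an inequality among the values of $\lambda_m$ at eight matrices which does not follow from monotonicity. For $k\ge 2$ it obstructs approximation for an open dense set of bodies, including all polytopes. It also shows that pencils with positive semidefinite coefficients cannot approximate every monotone function of two variables. Section 6 treats the $\ell_p$ norms with $1\le p\le2$. There, even with unlimited size, the dilation needed has the order of the Banach-Mazur distance, $k^{1/p-1/2}$.

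The positive result is a short construction with anticommuting matrices. For the converse we place data at many widely separated scales. A small pencil must have few new eigenvalues across some range of scales, and the mean and variance of its spectrum on that range then define an ellipsoid.

## 2. Subdifferentials and pencils

A *convex body* $K\subset\mathbf R^k$ is a compact convex set with nonempty interior. Its support function is $h(d)=\max_{s\in K}\langle s,d\rangle$. We call a real function $f$ on a subset of $\mathbf R^k$ *$K$-Lipschitz* if
$$f(y)-f(x)\le h(y-x)\quad\text{for all $x$ and $y$ in its domain.}\tag{2.1}$$
For a locally Lipschitz function on $\mathbf R^k$, the mean value theorem [3] shows this is equivalent to $\partial^{\rm cl}f(x)\subset K$ for all $x$. If $K$ is the dual unit ball of a norm, then (2.1) says $f$ is 1-Lipschitz for that norm.

We write $\mathbf S^n$ for the $n\times n$ real symmetric matrices, $\preceq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. By [6, Theorem 4.2] and its proof, every index $m$ satisfies
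$$\partial^{\diamond}\lambda_m(0)=\partial^{\rm cl}\lambda_m(0)=\operatorname{conv}\{vv^T:|v|=1\},\tag{2.2}$$
$$\sup_{H\in\mathbf S^n}\{\lambda_m(H+G)-\lambda_m(H)\}=\lambda_1(G)\quad\text{for all $G$ in }\mathbf S^n.\tag{2.3}$$

A *pencil of size $n$* is a map $A(x)=A_0+L(x)$ from $\mathbf R^k$ to $\mathbf S^n$, where $L(x)=\sum_{i=1}^kx_iA_i$.

**Proposition 2.4.** *For any index $m$, the following properties of $L$ are equivalent.*

(i) $L(d)\preceq h(d)I$ *for all $d$ in $\mathbf R^k$.*

(ii) *The set $L^*(\partial^{\rm cl}\lambda_m(0))=\operatorname{conv}\{(v^TA_1v,\dots,v^TA_kv):|v|=1\}$ is contained in $K$.*

(iii) *The function $\lambda_m(H+L(\cdot))$ is $K$-Lipschitz for every $H$ in $\mathbf S^n$.*

**Proof:** By (2.2) and (2.3), each property says that $\lambda_1(L(d))\le h(d)$ for all $d$. □

When these properties hold we call $A$ a *$K$-pencil*. We call $f:\mathbf R^k\to\mathbf R$ *$K$-spectral* if it is a locally uniform limit of functions $\lambda_m\circ A$, where the $K$-pencil $A$, its size and the index $m$ may all vary. Every $K$-spectral function is $K$-Lipschitz. If the converse holds we call $K$ *universal*.

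Translating $K$ by a vector $s$ amounts to adding $\langle s,x\rangle$ to functions and $\langle s,x\rangle I$ to pencils, so it affects none of our questions.

## 3. Ellipsoids

Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, and for $y$ in $\mathbf R^k$ define
$$\Gamma(y)=\sum_{i=1}^ky_i\,Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(k-i)}.$$
The coefficient matrices are symmetric, have trace zero, square to the identity and anticommute. Hence
$$\Gamma(y)^2=|y|^2I\quad\text{and}\quad\operatorname{tr}\Gamma(y)=0,\tag{3.1}$$
so $\Gamma(y)$ has eigenvalues $|y|$ and $-|y|$, each repeated $2^{k-1}$ times.

**Theorem 3.2 (Interpolation for ellipsoids).** *Let $K\subset\mathbf R^k$ be an ellipsoid and let $f$ be $K$-Lipschitz on $\{x_1,\dots,x_N\}$. There is a $K$-pencil $A$ of size $n=2^kN$ satisfying*
$$\lambda_{n/2}(A(x))=\min_i\{f(x_i)+h(x-x_i)\}\quad\text{for all $x$ in }\mathbf R^k.\tag{3.3}$$
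*In particular, $\lambda_{n/2}(A(x_i))=f(x_i)$ for each $i$.*

**Proof:** Write $h(d)=\langle s,d\rangle+|Bd|$ for a vector $s$ and an invertible matrix $B$, and set
$$A(x)=\bigoplus_{i=1}^N\Big[\big(f(x_i)+\langle s,x-x_i\rangle\big)I+\Gamma\big(B(x-x_i)\big)\Big].$$
By (3.1) this is a $K$-pencil. Half the eigenvalues of the $i$th block equal $f(x_i)+h(x-x_i)$, and the other half equal $f(x_i)-h(x_i-x)$. For all $i$ and $j$,
$$f(x_j)-f(x_i)\le h(x_j-x_i)\le h(x_j-x)+h(x-x_i).$$
So each eigenvalue of the first kind is at least as large as each eigenvalue of the second kind, which proves (3.3). The last claim follows from (2.1). □

The right-hand side of (3.3) is the classical extension formula of McShane and Whitney [9, 19].

**Corollary 3.4.** *Every ellipsoid is universal.*

**Proof:** Let $f$ be $K$-Lipschitz on $\mathbf R^k$, and interpolate it at the first $N$ points of a dense sequence. The function (3.3) lies between $f(x)$ and $f(x)+\min_i\{h(x-x_i)+h(x_i-x)\}$, so it converges to $f$ locally uniformly. □

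## 4. The size of an interpolating pencil

Consider convex bodies $K\subset\tilde K$, with support functions $h\le\tilde h$. Let $n(K,\tilde K;N)$ be the least integer $n$ with the following property: every $K$-Lipschitz function on at most $N$ points agrees there with $\lambda_m\circ A$, for some index $m$ and some $\tilde K$-pencil $A$ of size at most $n$. If there is no such integer, the value is $+\infty$.

We bound this number from below in three steps.

- Show that a nearly maximal change in one eigenvalue forces a compression of $L(d)$ to have many large eigenvalues.
- Reduce the existence of an ellipsoid between $K$ and $\tilde K$ to a test involving finitely many directions.
- Find a scale at which nearly half the eigenvalues of the compression are large, and apply the test to their mean and variance.

For a subspace $V\subset\mathbf R^n$, we write $G_V$ for the compression of $G\in\mathbf S^n$ to $V$.

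**Lemma 4.1.** *Let $0<\eta<1/4$, $\kappa\ge1$, $r>0$ and $R\ge4\kappa^3r/\eta^2$. Suppose matrices $H$ and $G$ in $\mathbf S^n$ satisfy*
$$\|G\|\le\kappa,\qquad\lambda_m(H)=0,\qquad\lambda_m(H+rG)\ge(1-\eta)r.$$
*Let $\nu$ be the number of indices $l\le m$ with $\lambda_l(H)\le\eta r$, and let $V$ be spanned by the eigenvectors of $H$ with eigenvalues in $[-R,R]$. Then $G_V$ has at least $\nu$ eigenvalues in $[1-3\eta,\infty)$.*

**Proof:** By scaling $H$ we can assume $r=1$. The eigenvectors of $H$ with eigenvalues at most $\eta$ span a subspace $U$ of codimension $m-\nu$. There is also an $m$-dimensional subspace $W$ on which $v^T(H+G)v\ge(1-\eta)|v|^2$. Thus $\dim(U\cap W)\ge\nu$.

Any unit vector $v$ in $U\cap W$ satisfies
$$v^TGv\ge1-2\eta\quad\text{and}\quad v^T(\eta I-H)v\le2\eta-1+\kappa\le\kappa.$$
Write $v=v'+v''$, with $v'$ in $V$ and $v''$ orthogonal to $V$. Then $v''$ involves only eigenvalues below $-R$. Since $\eta I-H$ is positive semidefinite on $U$, we get $R|v''|^2\le\kappa$, and so $|v''|\le\eta/(2\kappa)$. Therefore
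$$v'^TGv'=v^TGv-v''^TG(v+v')\ge1-3\eta>0.$$
It follows that $v\mapsto v'$ is injective on $U\cap W$, and that $v'^TGv'\ge(1-3\eta)|v'|^2$ on its image. The Courant-Fischer theorem completes the proof. □

**Lemma 4.2.** *Suppose $0\in\operatorname{int}K$, and that either $\tilde K=K$ or both bodies are symmetric about the origin. Suppose no ellipsoid $E$ satisfies $K\subset E\subset\tilde K$. Then there are a number $\eta$ in $(0,1/4)$ and a nonempty finite set $D\subset\{d:h(d)=1\}$ such that no linear function $\mu$ and positive semidefinite quadratic form $\sigma^2$ (with $\sigma\ge0$) satisfy both*
$$\mu(d)\le\tilde h(d)\quad\text{and}\quad2\sigma(d)\le\tilde h(d)+\tilde h(-d)\qquad\text{for all $d$ in }\mathbf R^k,\tag{4.3}$$
$$\mu(d)+(1+\eta)\sigma(d)\ge1-3\eta\qquad\text{for all $d$ in }D.\tag{4.4}$$

**Proof:** The pairs $(\mu,\sigma)$ satisfying (4.3) form a compact set. If the conclusion fails, let $\eta$ tend to zero and let $D$ increase to a dense subset of $\{h=1\}$. A cluster point of the resulting pairs satisfies (4.3), and also $h\le\mu+\sigma$ everywhere. Adding this last inequality at $d$ and at $-d$ gives
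$$h(d)+h(-d)\le2\sigma(d)\le\tilde h(d)+\tilde h(-d).$$
In particular $\sigma^2$ is positive definite.

If $\tilde K=K$, the two inequalities we added must be equalities. Then $h=\mu+\sigma$, so $K$ is itself an ellipsoid. If both bodies are symmetric, then $h\le\sigma\le\tilde h$, so $\sigma$ is the support function of an ellipsoid between them. Either case is a contradiction. □

We can now prove the main result.

**Theorem 4.5 (Linear or exponential size).** *Let $K\subset\tilde K$ be convex bodies in $\mathbf R^k$, and suppose that either $\tilde K=K$ or both are symmetric about the origin. If some ellipsoid $E$ satisfies $K\subset E\subset\tilde K$, then*
$$n(K,\tilde K;N)\le2^kN\quad\text{for all }N.$$
*Otherwise there is a constant $\gamma>0$, depending on the two bodies, with*
$$n(K,\tilde K;N)\ge e^{\gamma N}\quad\text{for all large }N.$$
*In particular, $n(K,K;N)$ is finite and subexponential in $N$ if and only if $K$ is an ellipsoid.*

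**Proof:** The first claim is Theorem 3.2 applied to $E$. For the second we can assume $0\in\operatorname{int}K$. Take $\eta$ and $D$ from Lemma 4.2, and set
$$\kappa=\max\{\tilde h(\pm d):d\in D\}\ge1,\qquad\theta=4\kappa^3/\eta^2,\qquad r_j=\theta^j.$$
Notice $\eta r_j\ge(1+\kappa)r_{j-1}$. Given a positive integer $J$, define a function on $1+3J|D|$ points by $f(0)=0$ and
$$f\big((-1)^jr_jd\big)=(-1)^j(1-\eta)r_j\qquad(d\in D,\ 1\le j\le3J).$$

We first check that $f$ is $K$-Lipschitz. Points at the same scale $j$ have equal values, and $h\ge0$. Now let $x$ have scale $j$, and let $x'$ be the origin or have a smaller scale. Then $|f(x')|\le r_{j-1}$ and $h(\pm x')\le\kappa r_{j-1}<r_j$, so $x'\ne x$. If $j$ is even,
$$0\le f(x)-f(x')\le(1-\eta)r_j+r_{j-1}\le r_j-\kappa r_{j-1}\le h(x-x').$$
If $j$ is odd, the same estimates give $0\le f(x')-f(x)\le h(x'-x)$.

Suppose $\lambda_m\circ A$ interpolates $f$, where $A$ is a $\tilde K$-pencil of size $n<(1+\eta)^J$. Put $H=A(0)$, so $\lambda_m(H)=0$. Let $w_j$ count the eigenvalues of $H$ in $[-r_j,r_j]$. Since $w_0\ge1$ and $w_{3J}\le n$, some $i$ in $\{0,3,\dots,3J-3\}$ satisfies
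$$w_{i+3}\le(1+\eta)w_i.$$
Let $V$ be spanned by the eigenvectors of $H$ with eigenvalues in $[-r_{i+3},r_{i+3}]$, and define
$$\nu_+=\#\{l\le m:\lambda_l(H)\le r_i\},\qquad\nu_-=\#\{l\ge m:\lambda_l(H)\ge-r_i\}.$$
Then $\dim V=w_{i+3}$ and $\nu_++\nu_-=w_i+1$.

Fix $d$ in $D$ and put $G=L(d)$, so $\|G\|\le\kappa$. Both $j=i+1$ and $j=i+2$ satisfy $\eta r_j\ge r_i$ and $\theta r_j\le r_{i+3}$. For the even one of these,
$$\lambda_m(H+r_jG)=(1-\eta)r_j,$$
so by Lemma 4.1 the compression $G_V$ has at least $\nu_+$ eigenvalues in $[1-3\eta,\infty)$. For the odd one,
$$\lambda_{n+1-m}(-H+r_jG)=-\lambda_m(H-r_jG)=(1-\eta)r_j.$$
The lemma applied to $-H$ now shows that $G_V$ has at least $\nu_-$ eigenvalues in the same interval. Hence the proportion of the eigenvalues of $L(d)_V$ lying in $[1-3\eta,\infty)$ is at least
$$\frac{\max\{\nu_+,\nu_-\}}{w_{i+3}}\ge\frac1{2+2\eta}.$$

For any $d$ in $\mathbf R^k$, let $\mu(d)$ and $\sigma(d)^2$ be the mean and variance of the eigenvalues of $L(d)_V$:
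$$\mu(d)=\frac{\operatorname{tr}L(d)_V}{\dim V},\qquad\sigma(d)^2=\frac{\operatorname{tr}\big[(L(d)_V)^2\big]}{\dim V}-\mu(d)^2.$$
Since $V$ does not depend on $d$, the function $\mu$ is linear and $\sigma^2$ is a positive semidefinite quadratic form. The eigenvalues lie in $[-\tilde h(-d),\tilde h(d)]$, and a standard deviation is at most half the range, so (4.3) holds.

Finally, let $d\in D$ and $t=1-3\eta-\mu(d)$. If $t>0$, the one-sided Chebyshev inequality gives
$$\frac1{2+2\eta}\le\frac{\sigma(d)^2}{\sigma(d)^2+t^2},$$
whence $t\le(1+\eta)\sigma(d)$. This bound is trivial if $t\le0$. So (4.4) holds as well, contradicting Lemma 4.2.

We conclude that $n(K,\tilde K;N)\ge(1+\eta)^J$ whenever $N\ge1+3J|D|$, and the result follows. □

Let $K$ be the dual unit ball of a norm on $\mathbf R^k$. The *Banach-Mazur distance* from this norm to the Euclidean norm is the least $c$ for which an ellipsoid lies between $K$ and $cK$. Taking $\tilde K=cK$ gives the following.

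**Corollary 4.6 (The Banach-Mazur threshold).** *Let $\|\cdot\|_X$ be a norm on $\mathbf R^k$ at Banach-Mazur distance $\delta$ from the Euclidean norm, and let $c\ge1$. Consider interpolating 1-Lipschitz data at $N$ points by an eigenvalue of a pencil with $\|L(d)\|\le c\|d\|_X$ for all $d$. If $c\ge\delta$, size $2^kN$ always suffices. If $c<\delta$, the worst-case size is at least exponential in $N$ (possibly infinite).*

## 5. An eight-point inequality

We turn to restrictions that hold in every size. Consider these points in $\mathbf R^3$:
$$\begin{aligned}
a_1&=(-11,1,7),&a_2&=(12,-11,-5),&a_3&=(1,12,-14),&a_4&=(1,1,1),\\
b_1&=(11,0,18),&b_2&=(11,11,0),&b_3&=(23,11,-6),&b_4&=(0,23,6).
\end{aligned}$$
They have the property that
$$\text{for all $i$ and $j$, some coordinate $l$ satisfies } a_{il}\ge b_{jl}+1.\tag{5.1}$$
As $j$ runs from 1 to 4, suitable coordinates are $2,3,3,3$ for $a_1$; then $1,1,3,1$ for $a_2$; then $2,2,2,1$ for $a_3$; and $2,3,3,1$ for $a_4$. A nondecreasing function on $\mathbf R^3$ can therefore be positive at every $a_i$ and negative at every $b_j$. An eigenvalue of a pencil with positive semidefinite coefficients cannot.

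**Theorem 5.2 (Eight-point inequality).** *Let $H\in\mathbf S^n$, let $B_1,B_2,B_3\in\mathbf S^n$ be positive semidefinite, and write $B(z)=\sum_lz_lB_l$. Then every index $m$ satisfies*
$$\min_i\lambda_m(H+B(a_i))\le\max_j\lambda_m(H+B(b_j)).\tag{5.3}$$

**Proof:** The matrix
$$T=\begin{pmatrix}2&1&0&1\\-1&2&1&0\\0&-1&2&1\\-1&0&-1&2\end{pmatrix}$$
satisfies $T^TT=6I$. For $l=1,2,3$, define
$$M_l=T^T\operatorname{Diag}(b_{1l},\dots,b_{4l})\,T-6\operatorname{Diag}(a_{1l},\dots,a_{4l}).$$
Expanding shows
$$\begin{aligned}
v^TM_1v&=6(v_2-4v_3-2v_4)^2+(11v_1-v_3+2v_4)^2,\\
v^TM_2v&=6(2v_1+v_3-4v_4)^2+(2v_1-11v_2+v_4)^2,\\
v^TM_3v&=(6v_1+6v_2+v_3+4v_4)^2+6(v_2+v_3)^2+14(2v_3-v_4)^2+3v_3^2,
\end{aligned}$$
so each $M_l$ is positive semidefinite.

Let $P=\bigoplus_i(H+B(a_i))$ and $Q=\bigoplus_j(H+B(b_j))$. The orthogonal matrix $U=(T\otimes I)/\sqrt6$ commutes with $I\otimes H$, so
$$U^TQU-P=\tfrac16\sum_lM_l\otimes B_l\succeq0.$$
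Thus $\lambda_{4m}(P)\le\lambda_{4m}(Q)$. At least $4m$ eigenvalues of $P$ are as large as the left-hand side of (5.3), while at most $4(m-1)$ eigenvalues of $Q$ exceed the right-hand side. The inequality follows. □

**Corollary 5.4 (Monotone functions).** *There are a nondecreasing piecewise affine function $f$ on $\mathbf R^2$ and eight points with the following property. For every pencil $A$ with $A_1,A_2\succeq0$ and every index $m$, we have $|\lambda_m\circ A-f|\ge1/2$ at one of these points.*

**Proof:** Define
$$f(x)=\max_i\big\{-a_{i3}-33\max\{0,\ a_{i1}-x_1,\ a_{i2}-x_2\}\big\}.$$
Clearly $f(a_{i1},a_{i2})+a_{i3}\ge0$ for each $i$. Property (5.1) and the bound $b_{j3}-a_{i3}\le32$ give $f(b_{j1},b_{j2})+b_{j3}\le-1$ for each $j$. Now apply (5.3) with $H=A_0$ and $(B_1,B_2,B_3)=(A_1,A_2,I)$. □

Two variables are needed here. An interval $[0,c]$ is an ellipsoid in $\mathbf R$, so Corollary 3.4 covers nondecreasing Lipschitz functions of one variable.

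Recall that a convex body is *smooth* if each boundary point has just one supporting hyperplane, and *strictly convex* if its boundary contains no line segment.

**Theorem 5.5 (Generic failure of universality).** *Let $k\ge2$. There is a set of convex bodies in $\mathbf R^k$, open and dense in the Hausdorff metric, none of which is universal. It contains every body that is not smooth and every body that is not strictly convex.*

**Proof:** The epigraph $C=\{(x,t):t\ge h(x)\}$ is a closed convex pointed cone. Call $K$ *obstructed* if some linear map $\Phi:\mathbf R^3\to\mathbf R^{k+1}$ satisfies
$$\Phi(e_l)\in C\quad(l=1,2,3),\qquad\Phi(b_j-a_i)\notin C\quad\text{for all }i,j.\tag{5.6}$$
Adding a small positive multiple of $(0,1)$ to each $\Phi(e_l)$ turns these conditions into finitely many strict inequalities on values of $h$. Hence the obstructed bodies form an open set.

*An obstructed body is not universal.* Write $\Phi(a_i)=(x_i,t_i)$, $\Phi(b_j)=(y_j,t'_j)$ and $\Phi(e_l)=(d_l,\tau_l)$. Given a $K$-pencil $A$, apply (5.3) with $H=-A_0$, with $B_l=\tau_lI-L(d_l)\succeq0$, and with index $n+1-m$. We obtain
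$$\min_i\{t_i-\lambda_m(A(x_i))\}\le\max_j\{t'_j-\lambda_m(A(y_j))\}.$$
The same inequality then holds with any $K$-spectral function in place of $\lambda_m\circ A$.

By (5.6), some $\epsilon>0$ satisfies $t'_j-t_i+2\epsilon\le h(y_j-x_i)$ for all $i$ and $j$. The function $f(x)=\min_i\{t_i-\epsilon+h(x-x_i)\}$ is $K$-Lipschitz, with $t_i-f(x_i)\ge\epsilon$ and $t'_j-f(y_j)\le-\epsilon$. So $f$ is not $K$-spectral.

*A body that is not smooth is obstructed.* Some point $s$ in $K$ has linearly independent outer normals $d$ and $d'$. The functional $\phi(x,t)=t-\langle s,x\rangle$ is nonnegative on $C$, and vanishes on the plane $\Pi$ spanned by $(d,h(d))$ and $(d',h(d'))$. The pointed cone $C\cap\Pi$ is generated by two independent vectors $u_1$ and $u_2$. For $\tau>0$ set
$$\Phi(z)=z_1u_1+z_2u_2+\tau z_3(0,1),$$
so each $\Phi(e_l)$ lies in $C$.

Consider any $z\notin\mathbf R^3_+$. If $z_3<0$, then $\phi(\Phi(z))<0$, so $\Phi(z)\notin C$. Otherwise $z_1u_1+z_2u_2\notin C$, so $\Phi(z)\notin C$ for small $\tau$. By (5.1) this applies to all sixteen vectors $b_j-a_i$, which gives (5.6).

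*A body that is not strictly convex is obstructed.* For some $d\ne0$, the face $F=\{s\in K:\langle s,d\rangle=h(d)\}$ is not a single point. The directional derivative $h'(d;\cdot)$ is the support function of $F$, so we can choose $d'$ with
$$\omega=h'(d;d')+h'(d;-d')>0.$$
For $\tau>0$ set
$$\Psi(z)=\tau z_1\big(d',h'(d;d')\big)+\tau z_2\big(-d',h'(d;-d')\big)+z_3\big(d,h(d)\big).$$
If all components of $z$ are positive and $\Psi(z)=(x,t)$, then $t-h(x)=\tau\omega\min\{z_1,z_2\}+o(\tau)$. So $\Psi(z)\in C$ for small $\tau$.

If $s\in F$ maximizes $\langle s,d'\rangle$, the functional $t-\langle s,x\rangle$ takes the value $\tau\omega z_2$ at $\Psi(z)$. If $s$ is instead a minimizer, the value is $\tau\omega z_1$. Thus $\Psi(z)\notin C$ whenever $z_1<0$ or $z_2<0$. If $z_3<0$, then $\Psi(z)\notin C$ for small $\tau$, because $C$ is closed and pointed.

Choose a $3\times3$ matrix $\Theta$ with positive entries, so close to the identity that no vector $\Theta(b_j-a_i)$ lies in $\mathbf R^3_+$. Then $\Phi=\Psi\Theta$ satisfies (5.6) for small $\tau$.

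Density follows because every polytope is obstructed. □

## 6. Many variables

Theorem 5.2 compares two direct sums using a $4\times4$ orthogonal matrix. Replacing that matrix by a unitary with freely independent coefficients gives an obstruction that grows with the dimension.

Fix $q\ge1$, and let $\mathcal G$ be the free product of $q$ groups of order two. Let $s_1,\dots,s_q$ be the left translations of $\ell_2(\mathcal G)$ by the generators, and let $\mathcal M$ be the von Neumann algebra they generate, with its canonical faithful trace. We use the following standard facts.

- The $s_l$ are freely independent self-adjoint unitaries of trace zero. Any other such family of $q$ elements of $\mathcal M$ is the image of this one under an isomorphism of the generated $C^*$-algebras [11].
- Two projections in a matrix algebra over $\mathcal M$ whose normalized traces sum to more than one have a common nonzero vector in their ranges. This follows from Kaplansky's formula [17].
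- We have $\|\sum_ls_l\|\le2\sqrt q$ [7].

The operators $s_l$ have nonnegative matrix entries, so the last fact implies that any $n\times n$ matrices $C_l$ satisfy
$$\Big\|\sum_lC_l\otimes s_l\Big\|\le2\sqrt q\,\max_l\|C_l\|.\tag{6.1}$$

**Lemma 6.2.** *For each $l$, let $w_l$ be a unitary in the unital algebra $\mathcal N_l$ generated by $s_{l+1},\dots,s_q$. Then (6.1) remains true with $w_l^*s_lw_l$ in place of $s_l$.*

**Proof:** The element $s_l$ is free from $\mathcal N_l$. Conjugation by $w_l$ preserves both the trace and $\mathcal N_l$, so $w_l^*s_lw_l$ is also free from $\mathcal N_l$. This algebra contains $w_i^*s_iw_i$ for all $i>l$. By downward induction the elements $w_l^*s_lw_l$ form a free family, and the first fact above applies. □

**Proposition 6.3.** *There are finite nonempty sets $P,Q\subset(\mathbf R^2)^q$ with the following properties. For $x$ in $P$ and $y$ in $Q$, each of the $q$ planar components of $x-y$ has Euclidean length at least one. For every pencil on $\mathbf R^{2q}$ with $\|A_i\|\le1$ $(i=1,\dots,2q)$ and every index $m$,*
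$$\min_{x\in P}\lambda_m(A(x))\le\max_{y\in Q}\lambda_m(A(y))+3\sqrt q.\tag{6.4}$$

**Proof:** We use integers $R\ge M\ge3$, to be chosen depending only on $q$. Let $z(i)$, for $i$ in $\mathbf Z_{2R}$, be the consecutive vertices of a regular $2R$-gon with unit sides. For $j$ in $\Lambda=(\mathbf Z_{2R})^q$ put $x(j)=(z(j_1),\dots,z(j_q))$. Let $P$ consist of the points $x(j)$ with every $j_l$ even, and $Q$ of those with every $j_l$ odd. The first property is then clear.

Write $A(x(j))=A_0+\sum_lL_l(z(j_l))$, where $L_l$ is linear and $\|L_l(y)\|\le\sqrt2|y|$. Define matrices $B_l(i)$ and $E_l(i)$ by
$$L_l\big(z(i\pm1)-z(i)\big)=\pm B_l(i)+E_l(i).$$
Consecutive sides of the polygon differ by a rotation through $\pi/R$, so
$$\|B_l(i)\|\le\sqrt2,\qquad\|E_l(i)\|\le\frac{\sqrt2\pi}R,\qquad\|B_l(i+1)-B_l(i)\|\le\frac{\sqrt2\pi}R.\tag{6.5}$$

We work on $\ell_2(\Lambda)\otimes\mathbf C^n\otimes\ell_2(\mathcal G)$. Let $\mathbf A$, $\mathbf B_l$ and $\mathbf E_l$ denote multiplication by $A(x(j))$, $B_l(j_l)$ and $E_l(j_l)$. Let $S_l$ be the shift that increases $j_l$ by one, and define unitaries
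$$T_l=S_l\frac{1+s_l}2+S_l^{-1}\frac{1-s_l}2,\qquad T=T_1T_2\cdots T_q,\qquad W_l=T_{l+1}\cdots T_q.$$
Conjugation by $T_l$ adds $\mathbf B_ls_l+\mathbf E_l$ to the multiplication operator $L_l(z(j_l))$. Every other $T_i$ commutes with all matrix functions of $j_l$. Hence
$$\Delta:=T^*\mathbf AT-\mathbf A=\sum_l\big(\mathbf B_l\,W_l^*s_lW_l+\mathbf E_l\big).$$

We claim that $\|\Delta\|\le3\sqrt q$ for suitable $M$ and $R$. The Fourier transform on $\Lambda$ turns each shift into a scalar, and hence each $W_l$ into a unitary in $\mathcal N_l$. For any fixed $y$ in $\Lambda$, Lemma 6.2 therefore gives
$$\Big\|\sum_lB_l(y_l)\,W_l^*s_lW_l\Big\|\le2\sqrt{2q}.$$
Let $\chi_y$ be multiplication by the indicator of the cube $y+\{0,\dots,M-1\}^q$. Comparing $\mathbf B_l$ with $B_l(y_l)$ on this cube and using (6.5), we get
$$\|\chi_y\Delta\chi_y\|\le2\sqrt{2q}+\sqrt2\pi qM/R.$$
Since $\sum_y\chi_y=M^qI$, the average $\bar\Delta=M^{-q}\sum_y\chi_y\Delta\chi_y$ obeys the same bound.

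As a block matrix indexed by $\Lambda$, the operator $\Delta$ is the sum of its diagonals $\Delta_u$ with offsets $u$ in $\{-2,\dots,2\}^q$. Each has norm at most $\|\Delta\|$. Averaging multiplies $\Delta_u$ by $\prod_l(1-|u_l|/M)$, a number between $1-2q/M$ and $1$. Thus $\|\Delta-\bar\Delta\|\le(2q\,5^q/M)\|\Delta\|$, and so
$$\big(1-2q\,5^q/M\big)\|\Delta\|\le2\sqrt{2q}+\sqrt2\pi qM/R.$$
Since $2\sqrt2<3$, choosing first $M$ and then $R$ large proves the claim.

Let $\alpha$ and $\beta$ be the minimum and the maximum in (6.4). The unitary $T$ carries the vectors supported on $P$ onto those supported on $Q$, and acts there as a square matrix with entries in $\mathcal M$. Restrict $\mathbf A$ and $T^*\mathbf AT$ to the first of these subspaces. The spectral projection of $\mathbf A$ for $[\alpha,\infty)$ has normalized trace at least $m/n$. That of $T^*\mathbf AT$ for $(-\infty,\beta]$ has normalized trace at least $(n-m+1)/n$. Their ranges therefore share a unit vector $v$, and
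$$\alpha\le\langle\mathbf Av,v\rangle\le\langle T^*\mathbf ATv,v\rangle+\|\Delta\|\le\beta+3\sqrt q,$$
as required. □

**Theorem 6.6 (The $\ell_p$ norms).** *Let $1\le p\le2$ and $k\ge2$. Let $c_p(k)$ be the infimum of those $c>0$ for which every function on $\mathbf R^k$ that is 1-Lipschitz for $\|\cdot\|_p$ is a locally uniform limit of eigenvalues $\lambda_m\circ A$ with $\|L(d)\|\le c\|d\|_p$ for all $d$. Then*
$$\tfrac16\,k^{1/p-1/2}\le c_p(k)\le k^{1/p-1/2}.$$

**Proof:** The upper bound follows from Corollary 3.4 and the inequalities $|d|\le\|d\|_p\le k^{1/p-1/2}|d|$.

For the lower bound take $q=\lfloor k/2\rfloor\ge k/3$, and regard $P$ and $Q$ as subsets of $\mathbf R^k$. The $\ell_p$ distance to $Q$ is 1-Lipschitz, vanishes on $Q$, and is at least $q^{1/p}$ on $P$. If it is a limit of the stated kind, then (6.4) applied to the pencils $A/c$ gives $q^{1/p}\le3c\sqrt q$. Hence $c\ge k^{1/p-1/2}/(3\sqrt3)$. □

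In the case $p=1$, approximating a function whose partial derivatives are bounded by one can thus require a coefficient with $\|A_i\|\ge\sqrt k/6$, however large the matrices are.

## 7. Comparison with earlier results

The results of [6] pass from a matrix to the subgradients of its eigenvalues. Later work uses the Clarke subdifferential of eigenvalues to study critical points, both for matrix families [2] and for operators [13, 18]. Our concern is the reverse passage, from a subgradient bound to a pencil.

For the largest eigenvalue, that passage is approximation of a convex function by a maximum of affine functions. O'Reilly and Chandrasekaran [12] study its spectral version quantitatively. Cook et al. [4] prove a universal approximation theorem for affine matrix models, without constraints on the coefficients.

The closest work is that of Shtoff [15]. He proposes $\lambda_m\circ A$ as a regression model, using the formula of [6] and the norms $\|A_i\|$ to bound sensitivity, and the constraints $A_i\succeq0$ to impose monotonicity. Corollary 5.4 and Theorem 6.6 show that each of these constraints excludes functions having the very property it is meant to enforce. Corollary 3.4 shows that the Euclidean constraint $\|L(d)\|\le|d|$ does not. To our knowledge, Theorems 4.5, 5.2, 5.5 and 6.6 are new.

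The situation for neural networks is different. Networks with nonnegative weights [16] or norm-constrained weights [1] can be universal for the corresponding class of functions, because they can form maxima and minima. Every $K$-Lipschitz function is a limit of minima of maxima of affine functions with gradients in $K$. So for the bodies in Theorem 5.5, the $K$-spectral functions cannot be closed under both operations.

Several ingredients come from elsewhere. Anticommuting matrices are a standard tool for joint spectra [14], and the pencil in Theorem 3.2 is essentially the spectral localizer [8] of a commuting family, plus a diagonal term. Inequality (6.1) is a simple case of the operator-valued estimates of Haagerup and Pisier [5]. Wrapping a discrete torus around a product of circles is a device from the metric theory of Banach spaces [10].

Some questions remain open. Theorem 4.5 characterizes ellipsoids by the size of interpolating pencils, but we have not shown that they are the only universal bodies when size is unrestricted. Any other example must be smooth and strictly convex, and cannot interpolate in subexponential size. We also do not know the order of $c_p(k)$ for $p>2$, or whether Theorem 4.5 holds for all pairs $K\subset\tilde K$ without the symmetry assumption.

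## References

1. C. Anil, J. Lucas, and R. Grosse, "Sorting out Lipschitz function approximation," in Proceedings of the 36th International Conference on Machine Learning, 2019, pp. 291–301.
2. G. Berkolaiko and I. Zelenko, "Morse inequalities for ordered eigenvalues of generic self-adjoint families," arXiv:2304.04331.
3. F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley: New York, 1983.
4. P. Cook, D. Jammooa, M. Hjorth-Jensen, D.D. Lee, and D. Lee, "Parametric matrix models," Nature Communications, vol. 16, 2025. arXiv:2401.11694.
5. U. Haagerup and G. Pisier, "Bounded linear operators between C*-algebras," Duke Mathematical Journal, vol. 71, pp. 889–925, 1993.
6. J.-B. Hiriart-Urruty and A.S. Lewis, "The Clarke and Michel-Penot subdifferentials of the eigenvalues of a symmetric matrix," Computational Optimization and Applications, vol. 13, pp. 13–23, 1999.
7. H. Kesten, "Symmetric random walks on groups," Transactions of the American Mathematical Society, vol. 92, pp. 336–354, 1959.
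8. T.A. Loring, "K-theory and pseudospectra for topological insulators," Annals of Physics, vol. 356, pp. 383–416, 2015.
9. E.J. McShane, "Extension of range of functions," Bulletin of the American Mathematical Society, vol. 40, pp. 837–842, 1934.
10. M. Mendel and A. Naor, "Metric cotype," Annals of Mathematics, vol. 168, pp. 247–298, 2008.
11. A. Nica and R. Speicher, Lectures on the Combinatorics of Free Probability, Cambridge University Press: Cambridge, UK, 2006.
12. E. O'Reilly and V. Chandrasekaran, "Spectrahedral regression," SIAM Journal on Optimization, vol. 33, 2023. arXiv:2110.14779.
13. R. Petrides and D. Tewodrose, "Critical metrics of eigenvalue functionals via Clarke subdifferential," arXiv:2403.07841, 2024.
14. A.J. Pryde, "A Bauer-Fike theorem for the joint spectrum of commuting matrices," Linear Algebra and its Applications, vol. 173, 1992.
15. A. Shtoff, "The spectral neuron," arXiv:2608.08003, 2026.
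16. J. Sill, "Monotonic networks," in Advances in Neural Information Processing Systems 10, 1997.
17. M. Takesaki, Theory of Operator Algebras I, Springer: New York, 1979.
18. D. Vinokurov, "Eigenvalue optimization via a first-variation formula," arXiv:2606.31869, 2026.
19. H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," Transactions of the American Mathematical Society, vol. 36, pp. 63–89, 1934.
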